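# The price of Massart's constants in density estimation, with an optimal adaptive estimator

Claude

*Autonomous unpublished manuscript*

**Abstract** Suppose that an estimator of a distribution function on $\mathbb R$ satisfies the Dvoretzky–Kiefer–Wolfowitz inequality, with Massart's constants, for all laws. It is shown that its derivative then cannot converge in sup-norm faster than $(\log n/n)^{1/4}$ at any bounded density that is bounded away from zero near its median. This bound is attained. An estimator is constructed that satisfies Massart's inequality for every law and every sample size, and that adaptively estimates $t$-Hölder densities, bounded below at the median, at the rate $(\log n/n)^{\min(t/(2t+1),1/4)}$. For such densities the sharp inequality is thus compatible with the usual minimax rate if and only if $t\le1/2$. The best rate is also determined when the constant 2 in the exponent is lowered by at most $(\log n/n)^{1/3}$.

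**Keywords** Dvoretzky–Kiefer–Wolfowitz inequality · Lower bounds · Adaptive estimation · Sup-norm · Plug-in property

**Mathematics Subject Classification** Primary: 62G07; Secondary: 60E15, 62G30

## 1 Introduction

Let $X_1,\dots,X_n$ be i.i.d. with law $P$ and distribution function $F$ on $\mathbb R$, and let $F_n$ be their empirical distribution function. The inequality of Dvoretzky, Kiefer and Wolfowitz [4], with the sharp constants of Massart [11], states that

$$\Pr\big(\sqrt n\|F_n-F\|_\infty>\lambda\big)\le 2e^{-2\lambda^2}\qquad\text{for all }P,\ n\text{ and }\lambda>0.\tag{1}$$

Giné and Nickl [5] proved an exponential inequality for the distance between $F_n$ and the integrated kernel density estimator. They deduced a version of (1) for that estimator, with unspecified constants, for Hölder densities and a range of $\lambda$. They also constructed an estimator that is efficient for $F$ whatever $P$ is, and that attains the minimax sup-norm rate $(\log n/n)^{t/(2t+1)}$ if $P$ has a $t$-Hölder density; see [6] for wavelet and spline versions. At the level of the central limit theorem, therefore, optimal density estimation costs nothing.

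We ask whether the same is true at the level of (1). Consider estimators $\hat F_n$ such that, for all $P$,

$$\Pr\big(\sqrt n\|\hat F_n-F\|_\infty>\lambda\big)\le c_1e^{-(2-\eta)\lambda^2},\qquad\lambda>0.\tag{2}$$

The adaptive estimator of [5] is always within $O((n\log n)^{-1/2})$ of $F_n$, so it satisfies (2) with $c_1$ bounded and $\eta=O(1/\log n)$. Standard kernel and Bernstein polynomial estimators satisfy no such inequality over all continuous laws [14,17]. Smooth estimators that do satisfy inequalities of this type are given in [3,17]. We know of no earlier lower bound for arbitrary estimators subject to (2), and of no rate-optimal density estimator with $c_1=2$ and $\eta=0$.

Our first aim is such a lower bound. Theorem 1 reverses the implication in [5]: inequality (2) forces an exponential inequality for $\hat F_n-F_n$ near the median. There the estimator has to behave as if its bandwidth were at most of order

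$$H:=\eta+\sqrt{\log n/n}.\tag{3}$$

Theorem 2 deduces that the density error is at least of order $\sqrt{\log n/(nH)}$, provided that $c_1$ grows at most polynomially and $\eta$ is zero or polynomially small. This holds at each single bounded density that is bounded below near its median, however smooth it is.

Our second aim is to attain this bound. Theorem 3 does so with $c_1=2$, for $0\le\eta\le(\log n/n)^{1/3}$, and adaptively over Hölder densities bounded below at the median. Closeness to $F_n$ and the triangle inequality do not suffice for this, since (1) has almost no slack when $\lambda$ is moderately large. We show instead that smoothing lowers the probability of a large error, and that this gain exceeds the effect of any bias that the data fail to reveal.

Theorem 3 is an existence result. Its inequality holds for all $n$, but the estimator differs from $F_n$ only beyond a very large universal sample size, and we do not propose it for practical use.

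## 2 Basic notation

We write $\ell=\log n$, $|J|$ for the length of an interval $J$, and $N(J)$ for the number of observations in $J$. The letters $c,C$ denote positive constants that may change from line to line. They are universal unless stated otherwise.

Estimators may be randomized (but see Remark 2). We denote the density of $\hat F_n$ by $\hat p_n$, and set $\|\hat p_n-p_0\|_\infty=\infty$ if there is none. With $\|\cdot\|_{t,\infty}$ the usual Hölder norm, as in [5], let $\mathcal P(t,D)$ be the set of densities $p_0$ with $\|p_0\|_{t,\infty}\le D$ and $p_0(x_0)\ge1/D$ at a median $x_0$.

We realize the sample as $X_i=F^{-1}(U_i)$, with $U_i$ i.i.d. uniform on $[0,1]$. Let $N_U$ be the counting measure of the $U_i$, and put $\alpha(u)=N_U([0,u])-nu$. Then $n(F_n-F)=\alpha\circ F$ for every $P$.

The Kullback–Leibler divergence between Bernoulli laws satisfies

$$\mathrm{kl}(u+x,u)=\int_0^x\frac{(x-v)\,dv}{(u+v)(1-u-v)}.\tag{4}$$

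## 3 An exponential inequality implied by the Dvoretzky–Kiefer–Wolfowitz bound

**Theorem 1** *Let $0\le\eta\le1$, and suppose that $\hat F_n$ satisfies (2) for all laws with a bounded density. Let $P$ be such a law, let $0<F(x)<1$, and let $y\in n^{-1}\mathbb Z$ satisfy $d:=|y-1/2|\le1/8$. Then, for $0<\delta\le1$,*

$$\Pr\big(|\hat F_n(x)-F_n(x)|>\delta\ \big|\ F_n(x)=y\big)\le4c_1n\exp\Big\{-\frac n{44}\min\Big(\frac{\delta^2}{\eta+d^2},\ \delta^{4/3}\Big)\Big\}.\tag{5}$$

*Proof* Put $\varepsilon=\frac1{44}\min(\delta/(\eta+d^2),\delta^{1/3})$. Let $P'$ have the same conditional laws as $P$ on $(-\infty,x]$ and on $(x,\infty)$, but give mass $y-\varepsilon$ to the first set. Then $P'$ has a bounded density, and the law of the sample given $F_n(x)=y$ is the same under $P$ and $P'$.

Under $P'$ the event $F_n(x)=y$ has probability at least $(n+1)^{-1}e^{-n\,\mathrm{kl}(y,y-\varepsilon)}$. If in addition $\hat F_n(x)>y+\delta$, the estimation error under $P'$ exceeds $\varepsilon+\delta$. So (2) for $P'$ gives

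$$\Pr\big(\hat F_n(x)>y+\delta\mid F_n(x)=y\big)\le2c_1n\exp\big\{n\,\mathrm{kl}(y,y-\varepsilon)-n(2-\eta)(\varepsilon+\delta)^2\big\}.$$

Since $d+\varepsilon\le1/4$, (4) yields

$$\mathrm{kl}(y,y-\varepsilon)\le\frac{2\varepsilon^2}{1-4(d+\varepsilon)^2}\le2\varepsilon^2+22\varepsilon^2(d^2+\varepsilon^2).$$

The exponent is therefore at most $-n\big(2\varepsilon\delta-22\varepsilon^2(\eta+d^2)-22\varepsilon^4\big)\le-n\varepsilon\delta$. For the event $\hat F_n(x)<y-\delta$, use the mass $y+\varepsilon$ instead. □

The change of measure is of the kind used by Bahadur [1]. In Theorem 1 of [5] the Gaussian part of the exponent is of order $n\delta^2/h$, so in (5) the quantity $\eta+d^2$ plays the part of the bandwidth $h$.

**Theorem 2** *Fix $\kappa\ge1$. Suppose that, for all large $n$, $\hat F_n$ satisfies (2) for all laws with a bounded density, with $c_1\le n^\kappa$ and $0\le\eta\le n^{-1/\kappa}$. Let $p_0$ be a bounded density with $p_0\ge1/D$ in a neighbourhood of its median. Then, for some $c(\kappa)>0$,*

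$$\Pr\Big(\|\hat p_n-p_0\|_\infty\ge\frac{c(\kappa)}D\sqrt{\frac{\log n}{nH}}\Big)\to1.$$

*For $\eta=0$ this lower bound is of order $(\log n/n)^{1/4}$.*

*Proof* Put $\gamma=1/(5\kappa)$, $\delta=C_1\sqrt{H\ell/n}$ and $g=16C_1^2H/\gamma$, where $C_1=C_1(\kappa)$ is large. Let $J=\lfloor\sqrt H/g\rfloor$, so that $n^\gamma\le J<n$ for large $n$. Define $x_j$ by $F(x_j)=1/2+jg$ for $0\le j\le J$.

Since $nH\to\infty$, with probability tending to one $|F_n(x_j)-1/2|\le2\sqrt H$ for all $j$. For $d\le2\sqrt H$ we have $n\delta^2/(\eta+d^2)\ge C_1^2\ell/5$. Also $n\delta^{4/3}\ge C_1^{4/3}\ell$, by (3). Theorem 1 and a union bound show that, for $C_1$ large enough,

$$\Pr\Big(\max_j|\hat F_n(x_j)-F_n(x_j)|\le\delta\Big)\to1.$$

The counts $N_j=N((x_{j-1},x_j])$ are binomial with mean $ng\ge\sqrt n$, and $4n\delta=\sqrt{\gamma ng\ell}$. By the Berry–Esseen theorem, whose error here is $O(n^{-1/4})$,

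$$\Pr(N_j>ng+4n\delta)=n^{-\gamma/2+o(1)}.$$

Multinomial counts satisfy $\Pr(\bigcap_j\{N_j\le a_j\})\le\prod_j\Pr(N_j\le a_j)$, see [9]. As $J\ge n^\gamma$, with probability tending to one some $N_j$ exceeds $ng+4n\delta$.

If both events occur and $\hat p_n$ exists, then $\hat p_n-p_0$ has integral at least $2\delta$ over an interval of length at most $Dg$. Hence $\|\hat p_n-p_0\|_\infty\ge2\delta/(Dg)$. □

We note three consequences.

**1. Rate-optimal estimators.** Let $t>1/2$, and suppose that an estimator attains the rate $(\log n/n)^{t/(2t+1)}$ at a single density as in Theorem 2. Then it cannot satisfy (2) with polynomially growing $c_1$ and $\eta=o((\log n/n)^{1/(2t+1)})$. This applies to the estimator in Theorem 2 of [5] as soon as its range of adaptation includes $t$.

**2. Smooth laws suffice.** For fixed $n$, (2) is preserved under limits in total variation. Hence both theorems hold if (2) is assumed only for infinitely differentiable densities. They do not apply if (2) is assumed only over one Hölder ball.

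**3. Squared error.** Let $\eta=0$, and take $g=16n\delta^2$ in the last proof. The events $\{N_j>ng+4n\delta\}$ are then negatively correlated, with probabilities tending to a positive limit. By Chebyshev's inequality a fixed proportion of them occur, with probability tending to one. In that case the Cauchy–Schwarz inequality gives

$$\|\hat p_n-p_0\|_2^2\ge cJ\delta^2/g\ge c\,n^{-3/4}\ell^{-5/4},\qquad c=c(\kappa,D).$$

So Massart's constants also exclude the $L^2$-rate $n^{-t/(2t+1)}$ for $t>3/2$, and in particular the rate $n^{-2/5}$. We do not claim that this $L^2$-bound is sharp.

## 4 Adaptive estimation under Massart's inequality

Let $0\le\eta\le(\ell/n)^{1/3}$. The construction uses universal constants $c_*,C_*$ from Lemma 1, a large constant $A$ and a small constant $a$. The generic constants $c,C$ do not depend on $A$ or $a$. For $n$ below a universal $n_0$ we set $\hat F_n=F_n$, and from now on $n$ is large. Put

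$$m=\lceil\ell\rceil,\qquad M=n^{1/100},\qquad w=\lceil n^{1/7}\rceil,\qquad s=\ell^{-1/4}.$$

Let $\mathcal H$ be the set of pairs $\iota=(h,k)$ of integer powers of 2 with

$$1/n\le h\le1,\qquad\ell^{30}\le k\le a^2nH/\ell .$$

It has at most $C\ell^2$ elements. Given $\iota$, write $K=mk$ and $\sigma=\sqrt k$, and note that $\sigma\le n^{1/3}$. The intervals $(ih,(i+1)h]$, $i\in\mathbb Z$, are called *blocks*, and the intervals $(iwh,(i+1)wh]$ are called *windows*.

*The candidates.* For a finite measure $\nu$ and an interval $I$, set

$$\operatorname{osc}(\nu,I)=\frac1{10\sqrt\ell}\sup_{J\subset I}\Big|\sqrt{\nu(J)}-\sqrt{\nu(I)|J|/|I|}\Big|,\tag{6}$$

the supremum being over intervals. If $\operatorname{osc}(\nu,I)\le20$, then

$$\big|\nu(J)-\nu(I)|J|/|I|\big|\le C\big(\sqrt{\ell\,\nu(I)|J|/|I|}+\ell\big),\qquad J\subset I.\tag{7}$$

Call a left-open dyadic interval $I$ *flat* if $|I|\le h$, $N(I)\le9K$ and $\operatorname{osc}(N,I)\le20$. This is a local rule in the spirit of [8]. The distribution function $F_n^\iota$ is obtained from $F_n$ by spreading the mass of each maximal flat interval uniformly over that interval, with the following exception.

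Suppose that a whole block $B=(y_0,y_0+h]$ is flat and $N(B)\ge K$. For $0\le j\le m$ put $y_j=y_0+jh/m$, $z_j=nF_n(y_j)-jN(B)/m$ and

$$\hat z_j=\min\Big\{\max_{0\le i\le m}\big(z_i-A\sigma|i-j|\big),\ \ z_0+A\sigma j,\ \ z_m+A\sigma(m-j)\Big\}.\tag{8}$$

On $B$ we let $nF^\iota_n$ interpolate the values $\hat z_j+jN(B)/m$ linearly.

Formula (8) is McShane's Lipschitz envelope [12], pinned at both ends. Indeed $\hat z_0=z_0=z_m=\hat z_m$, and $|\hat z_j-\hat z_{j-1}|\le A\sigma\le N(B)/m$, so $F_n^\iota$ is a distribution function. Moreover $\min_iz_i\le\hat z_j\le\max_iz_i$. Hence (7) gives, for every sample and for $a$ small enough,

$$n\|F_n^\iota-F_n\|_\infty\le C\sigma\ell\le\tfrac13\sqrt{nH\ell}.\tag{9}$$

*The scores.* Divide $(0,1]$ into $m$ equal *cells*, and each cell into $m^2$ equal *subcells*. Let $J^+$ be the cell containing the subcell $J$. For a law $G$ on $(0,1]$ put $\tilde G(x)=G((0,x])-x$ and

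$$\gamma_i(G)=\sup_{0\le x\le1}\Big\{\frac K\sigma\big|\tilde G(x)-\tilde G(i/m)\big|-2|mx-i|\Big\},\qquad0\le i\le m,$$

$$\Gamma(G)=\frac1m\sum_{i=0}^m\min\big(e^{c_*\gamma_i(G)},M\big),\qquad\chi(G)=m^2K\sum_{J\text{ subcell}}\Big(G(J)-\frac{G(J^+)}{m^2}\Big)^2 .$$

For the empirical law $\hat G$ of $K$ points in $(0,1]$, define

$$\psi(\hat G)=\Gamma(\hat G)+(\log\ell)\min\big(\chi(\hat G)-m^2+1,\ M\big)+M\,1\{\operatorname{osc}(K\hat G,(0,1])>3\}.$$

Then $-m^2\log\ell\le\psi\le n^{1/50}$. Let $\Psi(G)=E\psi(\hat G)$ when the $K$ points are i.i.d. with law $G$.

For a block $B$, rescale the observations in $B$ to $(0,1]$, and let $\psi_B$ be the average of $\psi$ over all their subsamples of size $K$. Put $\psi_B=0$ if $N(B)<K$. For a window $W=(y,y']$, let $d(W)$ be the distance from $1/2$ to $[F_n(y),F_n(y')]$, and set

$$S_W=\max\Big\{\frac1w\sum_{B\subset W}\psi_B-C_*-1,\ \ \max_{B\subset W}\operatorname{dist}\Big(\frac{N(B)}K,[3,7]\Big)\Big\},$$

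$$T_\iota=\sup_W\min\big\{S_W,\ 1,\ (2-d(W)/s)_+\big\}.$$

*The selection.* Add an index $0$, with $F_n^0=F_n$. Let $\hat F_n=F_n^{\hat\iota}$, where $\hat\iota$ is drawn with probabilities

$$q_\iota=\frac{v_\iota}{\sum_{\iota'}v_{\iota'}},\qquad v_0=1,\qquad v_\iota=k^\ell\exp(-\ell^3T_\iota)\quad(\iota\in\mathcal H).\tag{10}$$

As in the exponential mechanism of [13], the purpose of these weights is to make the choice insensitive to small changes in the scores.

**Theorem 3** *Let $0\le\eta=\eta_n\le(\log n/n)^{1/3}$. For every law $P$ on $\mathbb R$, every $n$ and every $\lambda>0$,*

$$\Pr\big(\sqrt n\|\hat F_n-F\|_\infty>\lambda\big)\le2e^{-(2-\eta)\lambda^2},\tag{11}$$

*and $\|\hat F_n-F_n\|_\infty\le\sqrt{H\log n/n}=o(n^{-1/2})$ for every sample. Furthermore, for all $t,D>0$ there is $C(t,D)<\infty$ such that*

$$\sup_{p_0\in\mathcal P(t,D)}\Pr\bigg(\|\hat p_n-p_0\|_\infty>C(t,D)\max\Big\{\Big(\frac{\log n}n\Big)^{\frac t{2t+1}},\sqrt{\frac{\log n}{nH}}\Big\}\bigg)\to0.\tag{12}$$

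*Proof* The bound on $\hat F_n-F_n$ is (9). The main case of (11) is

$$\ell/60\le\lambda^2\le9\ell/H.\tag{13}$$

For such $\lambda$ put

$$L=\lambda\sqrt n,\qquad\theta=4\lambda/\sqrt n,\qquad\pi=\exp(-2\lambda^2-1/n).$$

Then $\theta\le12(\ell/n)^{1/4}$, and $\theta\sigma\le12a$ for all $\iota\in\mathcal H$. Inequality (20) in the Appendix gives

$$\Pr(\sup\alpha>L-z)\le\pi e^{\theta z},\qquad0\le z\le L/4.\tag{14}$$

We begin with three preparatory steps.

**(I) The mean of the score.** Call $G$ *regular* if $\operatorname{osc}(KG,(0,1])\le5$.

**Lemma 1** *There are universal constants $0<c_*\le1$ and $C_*$ such that the following holds for large $n$ and all $\iota\in\mathcal H$.*

*(a) If $G$ has a density $g$ with $|g(x)-g(x')|\le|x-x'|^t/\sigma$ for all $x,x'$, and $n\ge n(t)$, then $\Psi(G)\le C_*$.*

*(b) If $G$ is regular, then $\Psi(G)\ge c\big(\Gamma(G)+\chi(G)\log\ell\big)-1$. Otherwise $\Psi(G)\ge M/2$.*

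*Proof* The multinomial covariances give, for every $G$,

$$E\chi(\hat G)=(1-1/K)\chi(G)+m^2-1.$$

By (21), the values of osc at $K\hat G$ and at $KG$ differ by at most 2, except with probability $n^{-20}$.

(a) Here $|g-1|\le1/\sigma$, $\operatorname{osc}(KG,(0,1])\le1$ and $\chi(G)\le m^{-2t}$. So the last two terms of $\psi$ have expectation at most $o(1)$.

Let $Y(x)=(K/\sigma)(\hat G-G)((0,x])$. Then $\gamma_i(\hat G)\le\sup_x\{|Y(x)-Y(i/m)|-|mx-i|\}$. For an integer $j\ge1$, the interval $\{|mx-i|\le j\}$ has expected count at most $4kj$. Apply Bernstein's inequality to this count, and then (1) conditionally on it. This gives

$$\Pr\Big(\sup_{|mx-i|\le j}|Y(x)-Y(i/m)|>v\Big)\le4e^{-cv^2/(j+v)}.$$

Taking $v=z+j-1$ and summing over $j$, we obtain $\Pr(\gamma_i(\hat G)>z)\le Ce^{-cz}$ for $z\ge1$. Thus $E\Gamma(\hat G)\le C$ if $c_*$ is small enough.

(b) If $G$ is not regular, then $\Psi(G)\ge M(1-n^{-20})-m^2\log\ell\ge M/2$.

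Let $G$ be regular. A binomial median is within 1 of the mean. Applying this at a point $x$ that nearly attains $\gamma_i(G)$, we find that $\gamma_i(\hat G)\ge\gamma_i(G)-2$ with probability at least $1/2$. Hence $E\Gamma(\hat G)\ge c\Gamma(G)$.

By (7), $\chi(\hat G)\le Cm^2\ell\le M$ except with probability $n^{-20}$, and always $\chi(\hat G)\le m^2K\le n$. So the truncation at $M$ changes the expectation of the second term of $\psi$ by $o(1)$, and (b) follows. □

**(II) The selection probabilities are almost deterministic, even on the event of a large error.** Fix $P$, and $\lambda$ as in (13). Let $G_B$ be the law $P(\cdot\mid B)$ rescaled to $(0,1]$. Define non-random quantities $\bar d(W),\bar S_W,\bar T_\iota,\bar q_\iota$ by replacing $F_n$, $N$ and $\psi_B$ with $F$, $nP$ and $\Psi(G_B)$, the last being read as 0 if $P(B)=0$.

Let $\Omega$ be the event on which

(i) $|\sqrt{N_U(J)}-\sqrt{n|J|}|\le10\sqrt\ell+\theta\sqrt{n|J|}$ for all intervals $J\subset[0,1]$;

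(ii) $\big|w^{-1}\sum_{B\subset W}(\psi_B-\Psi(G_B))\big|\le\ell^{-10}$ for every $\iota$ and every window all of whose blocks have $nP(B)\in[1.5K,8.5K]$.

Under (i) we have $\|F_n-F\|_\infty\le C\theta$. Since $\theta\sigma\le12a$ with $a$ small, (i) also implies

$$\big|\sqrt{N_U(J)}-\sqrt{n|J|}\big|\le11\sqrt\ell\quad\text{and}\quad\big|N_U(J)-n|J|\big|\le C\sigma\ell\qquad\text{if }n|J|\le9K.\tag{15}$$

If some block of $W$ has $nP(B)\notin[1.5K,8.5K]$, then (i) gives $N(B)\notin[2K,8K]$, so that both $S_W$ and $\bar S_W$ are at least 1. For all other windows, (ii) and (15) give $|S_W-\bar S_W|\le\ell^{-10}$. Therefore, on $\Omega$, we have $|T_\iota-\bar T_\iota|\le\ell^{-10}$ and

$$|q_\iota/\bar q_\iota-1|\le\ell^{-6}\qquad\text{for all }\iota.\tag{16}$$

Now let $Q$ be a law under which the $U_i$ are i.i.d. with density proportional to $\exp(\pm\theta1_{[0,u]})$, for some $u\in[0,1]$ and some sign. We claim that $Q(\Omega^c)\le2n^{-20}$.

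The density lies between $e^{-\theta}$ and $e^\theta$, so by (21) condition (i) fails with probability at most $n^{-20}$. Condition (ii) involves at most $Cn\ell^2$ windows, and under (i) their blocks have $N(B)\ge K$. Given such block counts, the $\psi_B$ in a window are independent. Their means are $\Psi(G_B)$, with at most one exception, because the tilt changes the conditional law of at most one block. By Hoeffding's inequality, the conditional probability that the window violates (ii) is at most $2\exp(-cw\ell^{-20}n^{-1/25})$. This proves the claim. The case $u=1$ shows that $\Pr(\Omega^c)\le2n^{-20}$.

Put $z_*=\frac13\sqrt{nH\ell}$ and $\mathcal E_*=\{\|\alpha\|_\infty>L-z_*\}$, and note that $\theta z_*\le4\ell$. On $\mathcal E_*$ we have $|\alpha(u)|>L-z_*-1$ for some $u\in\{0,1/n,\dots,1\}$. Since $Ee^{\pm\theta\alpha(u)}\le e^{n\theta^2/8}$,

$$\Pr\big(\Omega^c\cap\{\pm\alpha(u)>L-z_*-1\}\big)\le e^{-2\lambda^2+\theta(z_*+1)}Q(\Omega^c).$$

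Summing over $u$ and the two signs, and using (14) for the second bound, we obtain

$$\Pr(\mathcal E_*\cap\Omega^c)\le n^{-10}\pi,\qquad\Pr(\mathcal E_*)\le2n^4\pi.\tag{17}$$

Call $\iota\in\mathcal H$ *good* if $\bar T_\iota<1/2$. On $\Omega$, every other $\iota\in\mathcal H$ has $q_\iota\le v_\iota\le e^{-\ell^2}$.

**(III) A pathwise bound for good candidates.** Fix a good $\iota$. We construct a non-random grid $0=u_0<\dots<u_r=1$, with spacings in $[k/n,9k/n]$, and non-random numbers $0\le\beta_j\le C\ell$. They will satisfy condition (23) of Proposition 1 in the Appendix and, on $\Omega$ and for both signs,

$$\sup_x\ \pm n(F_n^\iota-F)(x)\le\max_j\big(\pm\alpha(u_j)+\sigma\beta_j\big).\tag{18}$$

Call a window and its blocks *central* if $\bar d(W)\le s$, and call $B$ regular if $G_B$ is regular. Central windows have $\bar S_W<1/2$, so their blocks have $nP(B)\in[2K,8K]$. By Lemma 1(b), every central window satisfies

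$$\sum_{B\subset W\text{ regular}}\big(\Gamma(G_B)+\chi(G_B)\log\ell\big)+M\,\#\{B\subset W\text{ not regular}\}\le Cw.\tag{19}$$

The intervals $[F(y),F(y')]$ belonging to central windows $(y,y']$ are adjacent and cover $[1/2-s,1/2+s]$. Their lengths lie between $2wK/n$ and $8wK/n$, and $\lambda wK/n\le Cn^{1/7}\sqrt{H\ell}\to0$.

Put into the grid the points $F(y_0),\dots,F(y_m)$ of every regular central block. By (7), their spacings are as required. What remains of $[0,1]$ consists of the intervals belonging to the other central blocks and of two outer intervals. Subdivide each of these with spacings in $[k/n,2k/n]$, and give all their grid points the value $\beta=C\ell$. A point that receives two values keeps the larger one. By (9) and (15), the bound (18) holds for all $x$ outside the regular central blocks.

Let $B$ be a regular central block. On $\Omega$ we have $K\le N(B)\le9K$ and $\operatorname{osc}(N,B)\le5\sqrt8+3<20$, so (8) is used on $B$. Write $\gamma_i=\gamma_i(G_B)$. Let $\delta_i$ be $8K/\sigma$ times the largest distance between the distribution function of $G_B$ and its chord over a cell adjacent to $i/m$. Give the point $F(y_i)$ the value

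$$b_i=\max(\delta_i,\ 24\gamma_i-A/2).$$

Put $f_j=nF(y_j)-jN(B)/m$, so that $z_j-f_j=\alpha(F(y_j))$. The definition of $\gamma_i$ and (15) give

$$|f_i-f_j|\le\sigma(8\gamma_i+C|i-j|),\qquad\delta_j\le16(\gamma_i+2|i-j|+2).$$

Hence, if $A$ is large,

$$|f_i-f_j|+\sigma\delta_j-A\sigma|i-j|\le\sigma b_i\qquad\text{for all }i,j.$$

By (8), $\min_i(z_i+A\sigma|i-j|)\le\hat z_j\le\max_i(z_i-A\sigma|i-j|)$. It follows that

$$\pm(\hat z_j-f_j)+\sigma\delta_j\le\max_i\big(\pm\alpha(F(y_i))+\sigma b_i\big).$$

Linear interpolation now gives (18) on $B$. This step is an analogue of Marshall's lemma [10].

It remains to check (23). Let $\phi$ and $\omega_j$ be as in Proposition 1, and consider a regular central block. Its numbers $\delta_i$ satisfy

$$\frac1m\sum_i\delta_i^2\le C\big(\chi(G_B)+1/\ell\big).$$

Indeed, at the endpoints of the subcells of a cell $V$, the distance to the chord is at most $m\big(\sum_{J\subset V}(G_B(J)-G_B(V)/m^2)^2\big)^{1/2}$, by the Cauchy–Schwarz inequality. Inside a subcell it can be larger by at most $C\sigma\sqrt\ell/(mK)$, by (7).

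Also $b_i\le32(\gamma_i+1)\le C\ell$, again by (7). Since $\theta\sigma\le12a$, we may choose $a$ so small that

$$\phi(C\ell)\le M^{1/2}\qquad\text{and}\qquad\phi(b_i)\le C\min(e^{c_*\gamma_i},M)^{1/2}.$$

If $\gamma_i>A/48$, the last bound is at most $Ce^{-cA}\min(e^{c_*\gamma_i},M)$. If $\gamma_i\le A/48$, then $b_i=\delta_i\le A+32$, so $\phi(b_i)\le C(A)\delta_i^2$. A central block that is not regular has at most $9m$ grid points. By (19), the values assigned within one central window therefore have a total $\phi$-value of at most

$$wm\big(Ce^{-cA}+C(A)/\log\ell+CM^{-1/2}\big).$$

The maxima of $e^{-\lambda^2(u-1/2)^2}$ over the intervals belonging to the central windows sum to at most $Cn/(\lambda wK)$. So these windows contribute at most $Ce^{-cA}+o(1)$ to $\sum_j\omega_j\phi(\beta_j)$.

The outer intervals contribute at most $C\ell^3\exp(C\theta\sigma\ell-\lambda^2s^2/2)$. This is $o(1)$, because $\theta\sigma\ell\le4\lambda\ell n^{-1/6}$ and $\lambda^2s^2\ge\sqrt\ell/60$. All these bounds are uniform in $P$, $\lambda$, $\eta$ and $\iota$. So (23) holds for a large universal $A$ and all $n\ge n_0$.

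*Proof of (11) in the range (13).* For good $\iota$, let $\mathcal E_\iota=\{\max_j(\alpha(u_j)+\sigma\beta_j)>L\}$. Proposition 1 gives

$$\pi-\Pr(\mathcal E_\iota)\ge c\,\theta\sigma\pi.$$

The law of $\sup\alpha$ is continuous. By (14) there is therefore $L'\le L$ such that $\mathcal E_0=\{\sup\alpha>L'\}$ has probability exactly $\pi$. We have $\mathcal E_\iota\subset\{\sup\alpha>L-C\sigma\ell\}$, and the level sets of $\sup\alpha$ are nested. So (14) also gives

$$\Pr(\mathcal E_\iota\setminus\mathcal E_0)\le\pi\min\big(1,e^{C\theta\sigma\ell}-1\big)\le C\theta\sigma\ell\,\pi.$$

Let $\tilde q_\iota$ equal $q_\iota$ on $\Omega$ and $\bar q_\iota$ off $\Omega$. By (9), the event $\{n\sup(\hat F_n-F)>L\}$ is contained in $\mathcal E_*$. Using (17), (18) and the bound on the weights of candidates that are not good, we get

$$\Pr\big(n\sup(\hat F_n-F)>L\big)\le2n^{-10}\pi+E\Big[1_{\mathcal E_0}+\sum_{\iota\text{ good}}\tilde q_\iota(1_{\mathcal E_\iota}-1_{\mathcal E_0})\Big].$$

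Here the factor $1_\Omega$ has been dropped, since the expression in brackets is nonnegative everywhere. By (16),

$$E\,\tilde q_\iota(1_{\mathcal E_\iota}-1_{\mathcal E_0})\le\bar q_\iota\Big[2\ell^{-6}\Pr(\mathcal E_\iota\setminus\mathcal E_0)-(1-\ell^{-6})\big(\pi-\Pr(\mathcal E_\iota)\big)\Big]\le0.$$

The one-sided probability is thus at most $(1+2n^{-10})\pi\le e^{-2\lambda^2}$. The same argument applies to $F-\hat F_n$, with $-\alpha$ in place of $\alpha$, because condition (23) is invariant under the reflection $u\mapsto1-u$.

*Proof of (11) for the other $\lambda$.* Let $\lambda^2<\ell/60$. We may assume $\lambda^2\ge\frac12\log2$, since otherwise the bound exceeds 1. By (9), $\sqrt n\|\hat F_n-F_n\|_\infty\le n^{-1/7}$. So (22) bounds the probability in (11) by

$$2e^{-2\lambda^2}-e^{-8\lambda^2}+Cn^{-1/7}.$$

This is at most $2e^{-2\lambda^2}$, because $e^{-8\lambda^2}\ge n^{-2/15}$.

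Let $\lambda^2>9\ell/H$. Then $\sqrt n\|\hat F_n-F_n\|_\infty\le\lambda H/9$, and (20) bounds the probability by

$$2\exp\Big\{-\lambda^2\Big(2-\frac{4H}9+\frac{\lambda^2}{3n}\Big)\Big\}.$$

If $\eta\ge H/2$, this implies (11). Otherwise $H\le2\sqrt{\ell/n}$, so $\lambda^2/(3n)\ge3H/4$, and (11) follows again.

*Proof of (12).* Constants may now depend on $t$ and $D$. Since $H\le2(\ell/n)^{1/3}$, the case $t>1$ follows from the case $t=1$. So let $t\le1$, and put

$$h_*=\min\big(H,(\ell/n)^{1/(2t+1)}\big),\qquad r_n=\sqrt{\ell/(nh_*)}.$$

Then $r_n$ is the rate in (12), and $h_*^t\le r_n$.

We first exhibit a candidate with $\bar T_\iota=0$. For a small $c'=c'(t,D)\le a^2$, choose $(h,k_*)\in\mathcal H$ such that $K_*=mk_*$ satisfies

$$c'nh_*/2<K_*\le c'nh_*,\qquad3.2\le nhp_0(x_0)/K_*<6.4 .$$

The windows with $\bar d(W)<2s$ lie within $o(1)$ of the median $x_0$, uniformly over $\mathcal P(t,D)$. So their blocks have $nP(B)/K_*\in[3,7]$. The density of each such $G_B$ has Hölder constant at most $2D^2h^t$, which is at most $1/\sqrt{k_*}$ if $c'$ is small. By Lemma 1(a), this candidate has $\bar T_\iota=0$.

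Apply (II) with $\lambda^2=\ell/60$. On $\Omega$ this candidate has weight at least $k_*^\ell/2$, while every index with $k<k_*$ has weight at most $2^{-\ell}k_*^\ell$. Hence, with probability tending to one, the selected pair $(h,k)$ is good and has $k\ge k_*$. Its central blocks then show that $nh\ge2K/D$.

Assume this, together with the absence of ties and the event in (21) for the whole sample. Intervals of length at most $h$ that are dyadic and contain at most one observation are flat. So every $x$ lies in a maximal flat interval $I$, and $\hat p_n$ exists. Put $\tilde p=N(I)/(n|I|)$. The modification (8) changes the density by at most $A\sigma m/(nh)\le C/\sqrt k\le Cr_n$. It thus suffices to bound $|\tilde p-p_0(x)|$. Let $c''=c'/(2D)$.

If $|I|\ge c''h_*$, take an interval $J\subset I$ of length $c''h_*$ containing $x$. Flatness and (21) give $|\sqrt{\tilde p}-\sqrt{P(J)/|J|}|\le Cr_n$. Hence $|\tilde p-p_0(x)|\le Cr_n+D|J|^t\le Cr_n$.

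If $|I|<c''h_*$, the dyadic parent $I'$ of $I$ has $|I'|\le h$ and $N(I')\le9K$. As $I'$ is not flat, $\operatorname{osc}(N,I')>20$, and so $\operatorname{osc}(nP,I')>18$. Let $p^+$ and $p^-$ be the supremum and infimum of $p_0$ on $I'$. Then

$$\sqrt{p^+}-\sqrt{p^-}\ge180\sqrt{\ell/(n|I'|)}\ge\big|\sqrt{\tilde p}-\sqrt{P(I)/|I|}\big|,$$

where the second inequality is (21). Therefore $|\tilde p-P(I)/|I||\le3(p^+-p^-)$, and $|\tilde p-p_0(x)|\le4D|I'|^t\le Cr_n$. This completes the proof. □

*Remark 1 (Optimality)* Let $\eta=0$. For $t\le1/2$, (12) is the usual minimax rate. For $t\ge1/2$ it is $(\log n/n)^{1/4}$, which by Theorem 2 cannot be improved at any density in $\mathcal P(t,D)$. For $1/2<t\le1$, the two theorems show that the least $\eta$ compatible with the usual minimax rate has exact order $(\log n/n)^{1/(2t+1)}$. For $t>1$ we have proved only that this order is necessary. We have not treated the rate for densities that vanish at the median.

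*Remark 2 (Randomization can be avoided)* The $q_\iota$ and $F_n^\iota$ are symmetric functions of the sample. If no value occurs more than $n/2$ times, the unordered sample has at least $2^{n/3}$ distinct orderings, all equally likely. The observed ordering can then be used to draw $\hat\iota$, with probabilities within $2^{-n/3}$ of (10). If some value occurs more than $n/2$ times, all $T_\iota$ equal 1, and we may return $F_n$. In the range (13) these changes add at most $n^{-10}\pi$ to the error probability, by (17), and the factor $e^{-1/n}$ in $\pi$ absorbs this. The rest of the proof is unaffected.

## 5 Appendix: Inequalities

### 5.1 Known bounds for the empirical process

Reeve [15, Corollary 2] proved that, for all $n$ and $\lambda\ge0$,

$$\Pr(\sup\alpha>\lambda\sqrt n)\le\exp\Big(-2\lambda^2-\frac{4\lambda^4}{9n}\Big).\tag{20}$$

By symmetry, the same holds for $-\alpha$.

Let $\hat G$ be the empirical law of $K\le n$ i.i.d. points with any law $G$ on $\mathbb R$. The relative deviation inequalities of Vapnik and Chervonenkis [2, Theorem 5.1] state that each of $\sup_J(G-\hat G)(J)/\sqrt{G(J)}$ and $\sup_J(\hat G-G)(J)/\sqrt{\hat G(J)}$, taken over intervals, exceeds $\varepsilon$ with probability at most $4(2K+1)^2e^{-K\varepsilon^2/4}$. Hence, for $n\ge5$, with probability at least $1-n^{-20}$,

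$$\Big|\sqrt{K\hat G(J)}-\sqrt{KG(J)}\Big|\le10\sqrt\ell\qquad\text{for all intervals }J.\tag{21}$$

Finally, Kolmogorov's limit law has a bounded density, and the strong approximation of [7] gives

$$\sup_{\lambda>0}\Big|\Pr(\|\alpha\|_\infty>\lambda\sqrt n)-2\sum_{j\ge1}(-1)^{j-1}e^{-2j^2\lambda^2}\Big|\le\frac{C\ell}{\sqrt n}.\tag{22}$$

### 5.2 Crossing a perturbed boundary on a grid

A process observed only on a grid overshoots a boundary when it crosses it, and this lowers the crossing probability; see [16] for this classical effect. The next result shows that the gain survives any lowering of the boundary that is small on average.

**Proposition 1** *There are universal constants $\zeta,c>0$ such that the following holds for large $n$. Let $\ell/60\le\lambda^2\le9\sqrt{n\ell}$, and put $L=\lambda\sqrt n$, $\theta=4\lambda/\sqrt n$ and $\pi=e^{-2\lambda^2-1/n}$. Let $\ell\le\sigma\le\min(n^{1/3},1/\theta)$. Let $0=u_0<\dots<u_r=1$ have spacings in $[\sigma^2/n,9\sigma^2/n]$, and let $0\le\beta_j\le\ell^2$. Put*

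$$\phi(\beta)=\beta^2(1+\beta)e^{\theta\sigma\beta},\qquad\omega_j=\frac{\lambda\sigma^2}ne^{-\lambda^2(u_j-1/2)^2}.$$

*If*

$$\sum_j\omega_j\phi(\beta_j)\le\zeta^2,\tag{23}$$

*then $\Pr\big(\max_j(\alpha(u_j)+\sigma\beta_j)>L\big)\le\pi(1-c\,\theta\sigma)$.*

*Proof* Note that $\sigma(1+\beta_j)\le L/4$ and $\sum_j\omega_j\le C$. On the event in question, let $\tau$ be the largest $j$ with $\alpha(u_j)+\sigma\beta_j>L$, and put $R=\alpha(u_\tau)-L$. Let $\mathcal E$ be the part of this event on which $u_\tau\in I_0:=[10^{-3},1-10^{-3}]$.

For $u\notin I_0$, Bernstein's inequality gives $\Pr(\alpha(u)>3L/4)\le e^{-250\lambda^2}\le n^{-4}\pi$. So the remaining part has probability at most $n^{-3}\pi=o(\theta\sigma\pi)$, and it suffices to bound $\Pr(\mathcal E)$.

(a) *A martingale.* We use the reverse martingale of [15, Lemma 1],

$$Z(u)=(1+\rho)^{-n}(1+\rho/u)^{N_U([0,u])},\qquad0<u\le1,$$

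which has mean 1. Let $\rho$ be the smaller root of $\rho/2-\rho^2/3=\varepsilon:=L/n$. With $x=\rho/(2u+\rho)\in(0,1)$ we have $\log(1+\rho/u)\ge2x(1+x^2/3)$, and hence

$$(u+\varepsilon)\log(1+\rho/u)\ge\big(\rho-\tfrac23\rho^2x\big)\big(1+\tfrac13x^2\big)\ge\rho-\tfrac13\rho^3-6\rho^5.$$

For the last step, complete the square when $x\le3\rho$, and note that the product is at least $\rho$ when $x>3\rho$. Expanding $\log(1+\rho)$, we obtain

$$(u+\varepsilon)\log(1+\rho/u)-\log(1+\rho)\ge2\varepsilon^2+\rho^4/36-7\rho^5\ge2\varepsilon^2+n^{-2}.$$

Thus $Z(u_\tau)\ge\pi^{-1}(1+\rho/u_\tau)^R$. On $I_0$ we have $c\theta\le\log(1+\rho/u)\le C\theta$, so optional stopping gives $E[1+c\theta R_+-C\theta R_-;\mathcal E]\le\pi$. Therefore, for $0<\zeta\le1$,

$$(1+c\,\theta\sigma\zeta)\Pr(\mathcal E)\le\pi+C\theta\,E\big[\zeta\sigma+R_-;\ \mathcal E,\ R<\zeta\sigma\big].\tag{24}$$

(b) *Point probabilities.* Let $u_j\in I_0$ and $|z|\le L/4$. Inserting $1/(p(1-p))\ge4+16(p-1/2)^2$ into (4) gives $\mathrm{kl}(u+x,u)\ge2x^2+\frac83x^2(u-1/2)^2$. By Stirling's formula,

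$$\Pr(\alpha(u_j)=L+z)\le Cn^{-1/2}\pi\,e^{\theta z_-}e^{-\lambda^2(u_j-1/2)^2}.\tag{25}$$

(c) *A ballot estimate.* For the same $j$ and $z$ we claim that

$$\Pr\big(\tau=j\mid\alpha(u_j)=L+z\big)\le C\theta(\sigma+z_-).\tag{26}$$

Under the conditioning, $(u_j,1]$ contains $n(1-u_j)(1-\xi)$ i.i.d. uniform points, where $0\le\xi\le C\theta$. Take $\theta'=C'\theta$, with $C'$ universal and so large that $\theta'\ge8\xi$. Put $t_i=n(u_i-u_j)$ and $S_i=\alpha(u_i)-\alpha(u_j)$. Let $j'$ be the first index with $t_{j'}\ge\theta'^{-2}$. The event $\tau=j$ implies that $S_i\le z_-$ for $j\le i\le j'$.

We have $u_{j'}-u_j=o(1)$. Binomial point probabilities with success probability at most $1/2$ are at most $C$ times the Poisson ones with the same mean. So, at the cost of a constant factor, we may replace the points in $(u_j,u_{j'}]$ by a Poisson process of intensity $n(1-\xi)$. Then $\exp(\theta'S_i-\theta'^2t_i/4)$ is a submartingale, because $(1-\xi)(e^{\theta'}-1)-\theta'\ge\theta'^2/4$.

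Each step of $S$ has the form $\Pi-\mu$, with $\Pi$ Poisson of mean $(1-\xi)\mu$ and $\sigma^2\le\mu\le9\sigma^2$. By log-concavity, the law of $\Pi-i$ given $\Pi\ge i$ decreases stochastically in $i$. Compare with $i=\lfloor E\Pi\rfloor$, for which $\Pr(\Pi\ge i)\ge1/3$. Since $\theta'\sigma\le C'$, this gives

$$E\big[e^{\theta'(\Pi-\mu-y)}\ \big|\ \Pi-\mu>y\big]\le1+C\theta\sigma\qquad\text{for all }y\ge0.$$

Stop the submartingale when $S_i$ first exceeds $z_-$, or else at $j'$. If $p$ is the probability that $z_-$ is not exceeded, we get

$$1\le e^{\theta'z_-}\big[(1-p)(1+C\theta\sigma)+pe^{-1/4}\big].$$

Hence $p\le C\theta(\sigma+z_-)$, which proves (26).

(d) *Conclusion.* If $\tau=j$ and $R<\zeta\sigma$, then $R$ takes one of at most $2\sigma(\zeta+\beta_j)$ values, and $R_-\le\sigma\beta_j$. By (25) and (26), the expectation in (24) is at most

$$C\pi\sigma\sum_j\omega_j(\zeta+\beta_j)^2(1+\beta_j)e^{\theta\sigma\beta_j}\le C\pi\sigma\sum_j\omega_j\big(\zeta^2+\phi(\beta_j)\big)\le C\pi\sigma\zeta^2.$$

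Thus $(1+c\,\theta\sigma\zeta)\Pr(\mathcal E)\le\pi(1+C\theta\sigma\zeta^2)$. Taking $\zeta$ to be a small universal constant proves the proposition. □
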